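# An Elementary Proof of the Distributional Hamilton-Jacobi-Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning, the law of an agent's return obeys the distributional Hamilton-Jacobi-Bellman (HJB) equation of Wiltzer, Meger and Bellemare (2022). Their derivation constructs a joint state-return process, computes its generator with Itô's lemma, and applies a Kolmogorov backward equation. We give a short proof that needs none of these steps. The Markov property turns a change of state into a change of the threshold to which the return is compared, and the equation follows by differentiating monotone functions of one variable. The proof covers all Feller-Dynkin processes and all bounded measurable rewards, and uses neither the density assumption nor the smoothness assumption of the original theorem.

## 1. Introduction

When an agent acts in continuous time, the Bellman recursion for its expected return becomes a differential equation, the HJB equation (Fleming & Soner, 2006). Wiltzer et al. (2022) gave a counterpart for the whole law of the return under a fixed policy. Their main result (Theorem 2) states that, under a density assumption and a smoothness assumption, the cumulative distribution function (CDF) $F(x,\cdot)$ of the return from state $x$ almost surely satisfies

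$$
(\mathscr L_X F(\cdot,z))(x)-\big(r(x)+z\log\gamma\big)\,\partial_zF(x,z)=0. \tag{DHJB}
$$

Here $\mathscr L_X$ is the generator of the state process, $r$ is the reward, and $\gamma$ is the discount factor.

This is a linear backward equation, as Bäuerle & Vasileiadis (2026) point out. It has predecessors for present values driven by Markov chains (Hesselager & Norberg, 1996) and by elliptic diffusions (Kardaras & Robertson, 2017). Both Kardaras & Robertson and Wiltzer et al. adjoin to the state the return still needed to reach a target, and show that $F$ is harmonic for the pair. Since both arguments of $F$ then move, this route calls for a chain rule in $(x,z)$. Wiltzer et al. obtain it through a sequence of results on the Markov, finite variation, Feller-Dynkin and semimartingale properties of an augmented process.

**A proof at a single state.** We write the average of $F(X_h,z)$ as the probability that the return from the *initial* state lies below a slightly perturbed threshold. We differentiate this probability with one two-sided inequality. Apart from the Markov property, the only tools are the textbook theorems of Lebesgue and Egorov.

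The ingredients have a history. We split the return as in the distributional Bellman equation (Sobel, 1982; Bellemare et al., 2017). Varying the starting time of a discounted integral is a familiar device for exponential functionals (Carmona et al., 1997; Bertoin & Yor, 2005). Derivatives of probabilities under pathwise perturbations are studied in simulation, under continuity assumptions on densities (Hong, 2009). Our contribution is to combine these ideas with an Egorov argument that makes such assumptions unnecessary.

**Weaker hypotheses and an explicit exceptional set.** We assume nothing about $F$: the existence of both terms of (DHJB) is part of the conclusion. We also specify the states at which the equation is asserted. An example shows that some states must be excluded for discontinuous rewards, even under the original assumptions.

## 2. Setting

We work in the model of Wiltzer et al. (2022). The policy is fixed and is omitted from the notation.

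### 2.1. The state process

Let $(X_t)_{t\ge0}$ be a Feller-Dynkin process with right-continuous paths in a compact set $\mathcal X\subset\mathbb R^d$. We write $\mathsf P_x$ and $\mathbf E_x$ when $X_0=x$, and $\mathsf P$ and $\mathbf E$ for an arbitrary initial law. The reward $r:\mathcal X\to\mathbb R$ is bounded and Borel measurable, and $\gamma\in(0,1)$.

The episode ends at the exit time $T\le\infty$ from the interior $\mathcal O$ of $\mathcal X$. We therefore freeze the process at time $T$ and set $r=0$ outside $\mathcal O$. Since $\mathcal O$ is open, $X_T\notin\mathcal O$ when $T<\infty$, so no reward accrues after $T$. The frozen process is still a right-continuous, time-homogeneous Markov process, and this is all that the proof uses. In particular, if $\theta_h$ shifts paths by time $h$, then

$$
\mathbf E[Y\circ\theta_h]=\mathbf E\big[\mathbf E_{X_h}[Y]\big] \tag{1}
$$

for every bounded measurable function $Y$ of the path.

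For a bounded Borel function $u$, we write

$$
\mathscr L_Xu(x)=\lim_{h\downarrow0}\frac{\mathbf E_x[u(X_h)]-u(x)}{h} \tag{2}
$$

whenever the limit exists. This extends the Feller-Dynkin generator, for which the limit is required to be uniform. It also agrees on $\mathcal O$ with the generator $\mathscr A$ of the unfrozen process. Indeed, for $u$ in the domain of $\mathscr A$, Dynkin's formula expresses the numerator as $\mathbf E_x\int_0^{h\wedge T}\mathscr Au(X_s)\,ds$, where $\mathscr Au$ is continuous and $T>0$.

### 2.2. Return distributions

The return and its CDF are

$$
G=\int_0^T\gamma^tr(X_t)\,dt=\int_0^\infty\gamma^tr(X_t)\,dt,
\qquad F(x,z)=\mathsf P_x(G\le z).
$$

We denote the law of $G$ under $\mathsf P_x$ by $\eta(x)$. "Almost every" refers to Lebesgue measure.

## 3. The Distributional HJB Equation

For comparison, we record the two hypotheses of the original theorem. Theorem 1 below uses neither.

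**Assumption 1.** For each nonterminal state $x$, the law $\eta(x)$ has a Lebesgue density.

**Assumption 2.** At almost every $(x,z)$, the function $F$ is twice differentiable and its second partial derivatives are continuous.

Proposition 1, Lemma 1 and Theorem 1 are proved in Appendix A.

### 3.1. Returns over Short Horizons

Let $\overline G_h=\int_0^h\gamma^sr(X_s)\,ds$ be the truncated return. Equation (DHJB) involves the single value $r(x)$, whereas $F$ depends on $r$ only through time integrals. The following notion connects the two.

**Definition 1 (Regular State).** A state $x$ is *regular* if, $\mathsf P_x$-almost surely, $\overline G_h/h\to r(x)$ as $h\downarrow0$.

**Proposition 1.** *Every state at which $r$ is continuous is regular. For any bounded Borel $r$ and any initial law, $\mathsf P$-almost surely $X_t$ is regular for almost every $t$.*

The next identity is the basis of the proof. Its left side involves the return distributions at all states that the agent may reach. Its right side involves only the return from $x$.

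**Lemma 1 (Moving the Threshold).** *For all $x\in\mathcal X$, $z\in\mathbb R$ and $h>0$,*

$$
\mathbf E_x[F(X_h,z)]=\mathsf P_x(G\le Z_h),
\qquad\text{where } Z_h=\gamma^hz+\overline G_h. \tag{3}
$$

### 3.2. Differentiating the Return Distribution

At a regular state, the threshold $Z_h$ leaves $z$ with the deterministic velocity $r(x)+z\log\gamma$. If $Z_h$ were itself deterministic, differentiating (3) at $h=0$ would give (DHJB) at once. The proof shows that its randomness has no first-order effect at almost every $z$.

**Theorem 1 (Distributional HJB Equation).** *Let $x$ be a regular state. For almost every $z$, both $(\mathscr L_XF(\cdot,z))(x)$ and $\partial_zF(x,z)$ exist, and (DHJB) holds.*

*Consequently, for every bounded Borel reward and every initial law, the following holds $\mathsf P$-almost surely: for almost every $t$, (DHJB) holds at $(X_t,z)$ for almost every $z$.*

This gives Theorem 2 of Wiltzer et al. (2022), with the exceptional set behind its qualifier "$\mathsf P$-almost surely" made explicit. Additional hypotheses sharpen the conclusion as follows.

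- Under Assumption 1, $\partial_zF(x,\cdot)$ is the density of $\eta(x)$, and the exceptional returns $z$ have $\eta(x)$-probability zero. A null set of returns is already implicit in the original statement, whose assumptions provide $\partial_zF$ only almost everywhere.
- If $r$ is continuous on $\mathcal O$, the first assertion applies at *every* $x\in\mathcal O$. If $r$ is continuous almost everywhere, it applies at almost every $x\in\mathcal O$.
- If $x$ is regular and both terms of (DHJB) exist and are continuous in $z$ on an open interval, the equation holds throughout that interval.

We also recover the specialization to diffusions. Stochastic calculus is needed here only to identify the generator.

**Corollary 1 (Itô Diffusions).** *Suppose that $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t$ up to time $T$, where $B$ is a Brownian motion and $\mu,\sigma$ are continuous on $\mathcal X$. Under Assumption 2, for almost every regular $x\in\mathcal O$ and almost every $z$,*

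$$
\langle\nabla_xF,\mu(x)\rangle
+\tfrac12\operatorname{Tr}\big(\sigma(x)^\top\,\nabla_x^2F\,\sigma(x)\big)
-\big(r(x)+z\log\gamma\big)\,\partial_zF=0. \tag{4}
$$

*Proof.* By Theorem 1 and Fubini's theorem, it suffices to compute $\mathscr L_Xu(x)$ when $u=F(\cdot,z)$ is twice differentiable at $x\in\mathcal O$. Put $\Delta=X_h-x$. The coefficients are bounded and continuous, and $T>0$. The Itô isometry and the Burkholder-Davis-Gundy inequality (Le Gall, 2016) therefore give

$$
\mathbf E_x\Delta=h\mu(x)+o(h),\quad
\mathbf E_x\Delta\Delta^\top=h\,\sigma(x)\sigma(x)^\top+o(h),\quad
\mathbf E_x|\Delta|^4=O(h^2).
$$

Since $u$ is bounded, for each $\varepsilon>0$ the remainder in its second-order Taylor expansion at $x$ is at most $\varepsilon|\Delta|^2+C_\varepsilon|\Delta|^4$ in absolute value. The expected remainder is thus $o(h)$, and the limit (2) equals the sum of the first two terms of (4). ∎

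## 4. An Example with Exceptional States

For measurable rewards, the conclusion of Theorem 1 cannot be extended to every state, or even to almost every state. This remains true under Assumptions 1 and 2. The example below plays no part in the proof.

Let $K\subset(0,1)$ be compact, nowhere dense and of positive measure. Choose a smooth $m\ge0$ on $[0,1]$ that vanishes exactly on $K$ and has integral $1$. Then $S(x)=\int_0^xm$ is a smooth homeomorphism of $[0,1]$, and $S(K)$ has measure $\int_Km=0$. Let $X_t=S^{-1}(B_t)$, where $B$ is a Brownian motion absorbed at $0$ and $1$. This is a Feller-Dynkin process.

First take $r=1$ on $(0,1)$, so that every state is regular and $G=(1-\gamma^T)/|\log\gamma|$. The Brownian exit time has a density, and its CDF is smooth in positive time and interior starting point. Hence both assumptions hold.

Now take $r=1+\mathbf 1_K$ on $(0,1)$. Brownian motion almost surely spends zero time in the null set $S(K)$, so $F$ is unchanged. Fix $x\in K$. By Theorem 1 for the first reward, the left side of (DHJB) for the second reward equals $-\partial_zF(x,z)$ for almost every $z$. This function integrates to $-1$. At each $x\in K$, the equation therefore fails on a set of returns of positive measure.

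## 5. Conclusion

The distributional HJB equation is the derivative at $h=0$ of identity (3). Monotonicity of distribution functions supplies the regularity needed to take this derivative, so no augmented process or chain rule is required. Like the original theorem, ours says that $F$ solves the equation and makes no claim of uniqueness. Assumption 1 remains relevant to that separate question, since an almost-everywhere derivative does not detect the singular part of a return distribution.

## A. Proofs

The theorems of Lebesgue and Egorov are stated in Appendix B. Since $\overline G_h/h$ is continuous in $h>0$, its suprema and limits may be taken over rational $h$, and so they are measurable.

**Proof of Proposition 1.** The first claim follows from right-continuity of the paths.

For the second, let $N$ be the set of paths on which $\overline G_h/h\not\to r(X_0)$. By Lebesgue's theorem, on every path and for almost every $t$,

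$$
\frac{\overline G_h\circ\theta_t}{h}=\frac{\gamma^{-t}}{h}\int_t^{t+h}\gamma^sr(X_s)\,ds\longrightarrow r(X_t).
$$

Hence, by (1) and Fubini's theorem,

$$
\mathbf E\int_0^\infty\mathsf P_{X_t}(N)\,dt=\mathbf E\int_0^\infty\mathbf 1_N\circ\theta_t\,dt=0.
$$

This proves the claim, because $x$ is regular exactly when $\mathsf P_x(N)=0$. ∎

**Proof of Lemma 1.** Since $G=\overline G_h+\gamma^h\,(G\circ\theta_h)$, the events $\{G\le Z_h\}$ and $\{G\circ\theta_h\le z\}$ coincide. By (1), the latter has probability $\mathbf E_x[F(X_h,z)]$. ∎

**Proof of Theorem 1.** Fix a regular state $x$. By Egorov's theorem, there are events $A_n$ with $\mathsf P_x(A_n^c)\le2^{-n}$ on each of which $\overline G_h/h\to r(x)$ uniformly. Split $F(x,\cdot)=U_n+W_n$, where

$$
U_n(z)=\mathsf P_x(\{G\le z\}\cap A_n),\qquad
W_n(z)=\mathsf P_x(\{G\le z\}\cap A_n^c).
$$

These functions are nondecreasing. By Lebesgue's theorem they are differentiable almost everywhere, and $\int\sum_nW_n'\le\sum_n2^{-n}<\infty$. Thus, for almost every $z$, all of them are differentiable at $z$, so is $F(x,\cdot)$, and

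$$
W_n'(z)\to0,\qquad U_n'(z)\to\partial_zF(x,z)\qquad(n\to\infty). \tag{5}
$$

Fix such a $z$ and an index $n$. Put $b=r(x)+z\log\gamma$ and $C=\|r\|_\infty+|z\log\gamma|$. On every path we have $|Z_h-z|\le Ch$. On $A_n$ we have $|Z_h-z-hb|\le h\varepsilon_h$, for deterministic numbers $\varepsilon_h$ that tend to $0$ with $h$. Lemma 1 therefore gives

$$
U_n(z+hb-h\varepsilon_h)+W_n(z-Ch)
\;\le\;\mathbf E_x[F(X_h,z)]\;\le\;
U_n(z+hb+h\varepsilon_h)+W_n(z+Ch).
$$

Subtract $F(x,z)=U_n(z)+W_n(z)$, divide by $h$, and let $h\downarrow0$. The lower and upper limits of

$$
\frac{\mathbf E_x[F(X_h,z)]-F(x,z)}{h}
$$

both lie within $CW_n'(z)$ of $b\,U_n'(z)$. They do not depend on $n$, so by (5) both equal $b\,\partial_zF(x,z)$. This is (DHJB).

The second assertion of the theorem follows from Proposition 1. ∎

## B. Tools from Real Analysis

Both results can be found in Royden & Fitzpatrick (2010).

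**Lebesgue's theorem.** *A bounded nondecreasing function $H:\mathbb R\to\mathbb R$ has a finite derivative almost everywhere, and $\int_{\mathbb R}H'\le\sup H-\inf H$. If $f$ is bounded and measurable, then $t\mapsto\int_0^tf$ has derivative $f(t)$ at almost every $t$.*

**Egorov's theorem.** *If random variables $D_k$ tend to $0$ almost surely, then for each $\delta>0$ they tend to $0$ uniformly on some event of probability at least $1-\delta$.*

In the proof of Theorem 1, Egorov's theorem is applied to $D_k=\sup_{0<h\le1/k}|\overline G_h/h-r(x)|$.
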